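# A SHORT CONVERGENCE PROOF FOR THE INCOMPLETE OBLIQUE PROJECTIONS METHOD ON RANK-DEFICIENT LEAST-SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Scolnik, Echebest and Guardarucci for their EIOP algorithm, which solves weighted least-squares problems by projecting approximately onto the solution set of $Ax-r=b$. The proof evaluates, at three points, a function that is constant on that set. For an acceptance parameter $0<\gamma\le 1/2$ and a matrix of any rank, this leads to one contraction inequality containing both assertions of the theorem, with an explicit linear rate for the outer iterations.

2020 *Mathematics Subject Classification.* Primary: 90C25; Secondary: 65F10, 65F20.

*Key words and phrases.* Incomplete oblique projections, rank-deficient least-squares problems, linear convergence.

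## 1. Introduction

The linear systems produced by tomography with limited data are usually both inconsistent and rank deficient. For such a system $Ax=b$, with $A\in\Re^{m\times n}$ and $b\in\Re^m$, one solves

$$\min_{x\in\Re^n}\|Ax-b\|_{D_m}^2, \tag{1}$$

where $D_m$ is a positive definite diagonal matrix. This amounts to finding a closest pair of points in the sets

$$\mathcal P=\{[x;r]\in\Re^{n+m}: Ax-r=b\},\qquad \mathcal Q=\{[x;0]\in\Re^{n+m}\}. \tag{2}$$

Scolnik, Echebest, Guardarucci and Vacchino [8] proposed alternating between exact projections onto $\mathcal Q$ and incomplete projections onto $\mathcal P$, computed by an accelerated simultaneous projection method called ACCIM. They proved convergence when $A$ has full column rank. The rank-deficient case was treated in [6] with the EIOP algorithm, and box constraints were added in [7]. Other inexact alternating schemes are analyzed in [2, 4], where local linear convergence is obtained for sets that intersect. The sets (2) are disjoint whenever $Ax=b$ is inconsistent.

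Our subject is the main result of [6], its Theorem 3.5. The proof given there, the only one known to us, has three ingredients:

- a five-part lemma on the outer iterates, whose proof is referred to [8];
- an expansion of distances based on several orthogonality relations of ACCIM;
- a compactness argument that identifies the limit.

We replace them by one observation. If a point $q$ is moved to $\hat p$ perpendicularly to $\mathcal P$, then its squared distance to every point of $\mathcal P$ changes by the same amount. Comparing this amount at the current iterate, the next iterate and the solution gives a descent inequality, which elementary linear algebra turns into a contraction. The orthogonality of the ACCIM steps is needed only to check that the inner loop stops and that the forms of the stopping test given in [6] agree. We prove this too, so no result of [6] or [8] is assumed.

Several of the ideas are not new. The descent inequality (10) appears inside the proof in [6]; our contribution is its derivation and its use to obtain the whole theorem. That derivation is an inexact counterpart of the three-point and four-point argument of Csiszár and Tusnády [1]. Testing a one-step relation at both the previous iterate and a solution is common for proximal methods (see [11, proof of Theorem 3.1]), as is absorbing a relative error into a descent term [9]. Bounding the error by the residual on the orthogonal complement of the null space is also standard (see [10, Section 3.5]).

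Section 2 fixes the notation and recalls ACCIM. Section 3 presents EIOP, the key lemma and the theorem. Section 4 contains the remaining proofs.

## 2. Projection algorithms

We write $\|x\|$ for the Euclidean norm, $\|r\|_{D_m}^2=r^TD_mr$, and $N(A)$ for the null space of $A$. On $\Re^{n+m}$ we use the inner product $\langle u,v\rangle_D=u^TDv$, where $D=\operatorname{diag}(I_n,D_m)$. Thus

$$\|[x;r]\|_D^2=\|x\|^2+\|r\|_{D_m}^2 .$$

Nothing is assumed about the shape, rank or row norms of $A$.

We call a vector $v$ *normal to* $\mathcal P$ if $\langle p,v\rangle_D$ has the same value for all $p\in\mathcal P$. These vectors form a subspace.

Let $\bar{\mathbf a}_l^T$ be the $l$-th row of $[A,-I_m]$. The unit vector $\nu_l=D^{-1}\bar{\mathbf a}_l/\|D^{-1}\bar{\mathbf a}_l\|_D$ is normal to $\mathcal P$, because $\bar{\mathbf a}_l^Tp=b_l$ on $\mathcal P$. The oblique projection onto the hyperplane $\bar{\mathbf a}_l^Ty=b_l$ is

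$$P_l^D(y)=y+\langle p-y,\nu_l\rangle_D\,\nu_l\qquad\text{for any }p\in\mathcal P. \tag{3}$$

ACCIM [6, Section 4.1] uses fixed weights $w_l>0$; the choice in [6] is $w_l=1+(D_m)_{ll}$. Starting from $y^0$, and while $y^j\notin\mathcal P$, it computes

$$d^j=\sum_{l=1}^m w_l\big(P_l^D(y^j)-y^j\big),\qquad \hat d^j=d^j-\frac{\langle d^j,\hat d^{j-1}\rangle_D}{\|\hat d^{j-1}\|_D^2}\,\hat d^{j-1}, \tag{4}$$

with $\hat d^0=d^0$. It then sets

$$y^{j+1}=y^j+\lambda_j\hat d^j,\qquad\text{with }\lambda_j\text{ such that }\langle p-y^{j+1},\hat d^j\rangle_D=0\text{ for }p\in\mathcal P. \tag{5}$$

All these directions are linear combinations of the $\nu_l$. Hence $\lambda_j$ does not depend on the choice of $p$, and

$$y^j-y^0\ \text{ is normal to }\mathcal P. \tag{6}$$

## 3. Inconsistent case

### 3.1. Incomplete oblique projections algorithm

An inner iterate $\hat p=[z;\mu]$ need not lie in $\mathcal P$. Recomputing its residual gives the point $P(\hat p)=[z;Az-b]\in\mathcal P$. The inner loop stops when this correction is small enough.

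**Definition 3.1** ([6, (10)]). Given $p^k\in\mathcal P$, a point $\hat p$ satisfies the *acceptance condition* if

$$\|\hat p-P(\hat p)\|_D^2\le\gamma\,\|\hat p-p^k\|_D^2. \tag{7}$$

**Algorithm 1 (EIOP** [6, Algorithm 2]**).**

*Initialization.* Choose $0<\gamma\le1/2$ and $x^0\in\Re^n$. Put $r^0=Ax^0-b$ and $p^0=[x^0;r^0]$.

*Iterative step.* Given $p^k=[x^k;r^k]\in\mathcal P$:

- Run ACCIM from $y^0=q^k=[x^k;0]$ until an iterate $\hat p=y^j$ satisfies (7).
- Put $p^{k+1}=[x^{k+1};r^{k+1}]=P(\hat p)$.

**Remark 1.** In [6, (12)] the test (7) is also written as

$$\|y^j-P(y^j)\|_D^2\le\gamma\big(\|r^k\|_{D_m}^2-\|y^j-y^0\|_D^2\big). \tag{8}$$

In addition, [6, Definition 3.2] asks that $\|\hat p-q^k\|_D$ not exceed the distance from $q^k$ to $\mathcal P$. Subsection 4.1 shows that (7) and (8) are the same test and that this additional requirement always holds.

### 3.2. Convergence of the EIOP algorithm

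The solutions of (1) form a translate of $N(A)$. They share one residual $r^*$, which satisfies $A^TD_mr^*=0$. Let $x^*$ be the solution nearest to $x^0$; for $x^0=0$ it is the minimal norm solution. Put

$$p^*=[x^*;r^*]\in\mathcal P,\qquad q^*=[x^*;0]\in\mathcal Q .$$

These are the points called $\bar{p^*}$ and $\bar{q^*}$ in [6].

Let $\sigma$ be the smallest positive singular value of $D_m^{1/2}A$, or any positive number if $A=0$. Then

$$\|Av\|_{D_m}\ge\sigma\|v\|\qquad\text{for all }v\in N(A)^\perp. \tag{9}$$

The following lemma relates two consecutive iterates.

**Lemma 3.2.** *If $\{p^k\}$ is generated by Algorithm 1 with $0<\gamma\le1/2$, then*

$$\|p^k-q^*\|_D^2-\|p^{k+1}-q^*\|_D^2\ \ge\ \|r^{k+1}\|_{D_m}^2-\|r^*\|_{D_m}^2. \tag{10}$$

*Proof.* Let $\hat p=[x^{k+1};\mu]$ be the accepted point and $\delta=\|p^k-\hat p\|_D^2$. By (6), the function

$$\|p-q^k\|_D^2-\|p-\hat p\|_D^2=2\langle p,\hat p-q^k\rangle_D+\|q^k\|_D^2-\|\hat p\|_D^2$$

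takes a constant value $c$ for $p\in\mathcal P$. Evaluating the left-hand side at $p^k$, $p^{k+1}$ and $p^*$ gives, respectively,

$$c=\|r^k\|_{D_m}^2-\delta, \tag{11}$$

$$c\ge\|r^{k+1}\|_{D_m}^2-\gamma\delta, \tag{12}$$

$$c\le\|x^k-x^*\|^2+\|r^*\|_{D_m}^2-\|x^{k+1}-x^*\|^2. \tag{13}$$

In (12) we used (7) and dropped the term $\|x^{k+1}-x^k\|^2$. In (13) we dropped the term $-\|r^*-\mu\|_{D_m}^2$.

Compare twice (12) with the sum of (11) and (13). Since $2\gamma\delta\le\delta$, we obtain

$$\|x^{k+1}-x^*\|^2+2\|r^{k+1}\|_{D_m}^2\le\|x^k-x^*\|^2+\|r^k\|_{D_m}^2+\|r^*\|_{D_m}^2,$$

which is (10). □

The next statement is Theorem 3.5 of [6], with the estimate (14) added.

**Theorem 3.3.** *Let $A$ have any rank, and let $\{p^k\}$ be generated by Algorithm 1 from any $x^0$, with $0<\gamma\le1/2$. Then:*

*(i) The sequence $\{\|p^k-q^*\|_D^2\}$ is decreasing, bounded and convergent. The decrease is strict as long as $p^k\ne p^*$.*

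*(ii) The iterates $p^k$ converge to $p^*$. More precisely, for every $k\ge0$,*

$$\|p^{k+1}-p^*\|_D^2\le\frac{1+\sigma^2}{1+2\sigma^2}\,\|p^k-p^*\|_D^2. \tag{14}$$

## 4. Proofs

Subsection 4.1 shows that the algorithm is well defined and justifies Remark 1. Subsection 4.2 deduces the theorem from Lemma 3.2 and can be read independently.

### 4.1. Applying ACCIM to the augmented system

The following orthogonality property is known [6, Lemma 4.1]. We prove it by the classical induction for conjugate gradients [3, 5].

**Lemma 4.1.** *Let $p\in\mathcal P$, and suppose that the ACCIM iterates $y^0,\dots,y^{j-1}$ are not in $\mathcal P$. Then $y^j$ is well defined, the steps $h^i=y^{i+1}-y^i$, $i<j$, are nonzero, and the vectors $h^0,\dots,h^{j-1},\,p-y^j$ are pairwise $D$-orthogonal.*

*Proof.* The case $j=0$ is trivial. Assume the statement for $j$, and let $y^j\notin\mathcal P$. By (3) and (4), for $i\le j$,

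$$\langle d^j,p-y^i\rangle_D=\sum_{l=1}^m w_l\,\langle p-y^j,\nu_l\rangle_D\,\langle p-y^i,\nu_l\rangle_D=\langle d^i,p-y^j\rangle_D .$$

For $i=j$ this number is positive, since $y^j\notin\mathcal P$. For $i<j$ it is zero, since $d^i$ lies in the span of $h^0,\dots,h^i$. Subtracting the relations for $i$ and $i+1$ gives $\langle d^j,h^i\rangle_D=0$ for $i\le j-2$.

For $j\ge1$, the direction $\hat d^j$ is $d^j$ with its component along $h^{j-1}$ removed, and $\hat d^0=d^0$. Hence $\hat d^j$ is $D$-orthogonal to all the earlier steps, and

$$\langle\hat d^j,p-y^j\rangle_D=\langle d^j,p-y^j\rangle_D>0 .$$

So (5) defines $\lambda_j>0$, and $h^j=\lambda_j\hat d^j$ is nonzero and $D$-orthogonal to the earlier steps. Finally, $p-y^{j+1}=(p-y^j)-h^j$ is $D$-orthogonal to those steps, and also to $h^j$ by (5). □

**Remark 2.** The steps are nonzero, mutually $D$-orthogonal, and lie in the span of $\nu_1,\dots,\nu_m$. Unless it is stopped earlier, ACCIM therefore reaches $\mathcal P$ within $m$ steps. There the left-hand side of (7) vanishes, so the inner loop always terminates.

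Lemma 4.1 with $y^0=q^k$ also gives

$$\|p-q^k\|_D^2=\|p-y^j\|_D^2+\|y^j-q^k\|_D^2\qquad\text{for all }p\in\mathcal P .$$

Thus $\|y^j-q^k\|_D$ is at most the distance from $q^k$ to $\mathcal P$. Taking $p=p^k$ shows that the right-hand sides of (7) and (8) are equal. This proves the claims of Remark 1.

### 4.2. Proof of Theorem 3.3

*Proof.* Put

$$E_k=\|p^k-p^*\|_D^2,\qquad f_k=\|r^k\|_{D_m}^2-\|r^*\|_{D_m}^2 .$$

Since $A^TD_mr^*=0$, the vector $r^k-r^*=A(x^k-x^*)$ is $D_m$-orthogonal to $r^*$. Therefore

$$f_k=\|A(x^k-x^*)\|_{D_m}^2,\qquad E_k=\|x^k-x^*\|^2+f_k=\|p^k-q^*\|_D^2-\|r^*\|_{D_m}^2. \tag{15}$$

Let $v\in N(A)$. Both $p^k$ and $p^k+[v;0]$ lie in $\mathcal P$, so (6) gives $v^T(x^{k+1}-x^k)=0$. Also $v^T(x^0-x^*)=0$, because $x^*$ is the solution nearest to $x^0$. Hence $x^k-x^*\in N(A)^\perp$ for all $k$, and (9) and (15) give

$$E_k\le(1+\sigma^{-2})f_k. \tag{16}$$

By (10), (15) and (16),

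$$E_k-E_{k+1}\ \ge\ f_{k+1}\ \ge\ \frac{\sigma^2}{1+\sigma^2}\,E_{k+1}.$$

This is (14), which proves (ii). Since $\|p^k-q^*\|_D^2=E_k+\|r^*\|_{D_m}^2$, it proves (i) as well. □

**Remark 3.** The same three evaluations give convergence for any fixed $\gamma\in(0,1)$. Compare (12) with $\gamma$ times (11) plus $1-\gamma$ times (13). The terms in $\delta$ cancel, leaving

$$W_k-W_{k+1}\ge(1-\gamma)f_{k+1},\qquad\text{where } W_k=(1-\gamma)\|x^k-x^*\|^2+\gamma f_k .$$

Relations (15) and (16) do not depend on $\gamma$, and they give

$$\min\{\gamma,1-\gamma\}\,E_k\le W_k\le E_k\le(1+\sigma^{-2})f_k .$$

Hence $W_k$ decreases geometrically and $p^k\to p^*$. The value $\gamma=1/2$ is the one at which the two weights in $W_k$ agree, so that $W_k=E_k/2$. We make no claim about (i) or (14) for $\gamma>1/2$.

## Conclusions

For $0<\gamma\le1/2$, both parts of the convergence theorem of [6] follow from the contraction (14). Its proof uses only two facts about the accepted point: it is reached from $q^k$ by a displacement normal to $\mathcal P$, and it satisfies (7). Theorem 3.3 therefore remains valid if $\gamma$ varies with $k$ within $(0,1/2]$, as it does in the experiments of [6]. It also remains valid if ACCIM is replaced by any method that moves along linear combinations of the $\nu_l$, such as Kaczmarz's or Cimmino's method with the projections (3), provided that each inner loop ends at a point satisfying (7).
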